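# A short convergence proof for a relaxed forward-backward penalty scheme for monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two convergence theorems of Artsawang and Ungchittrakool [Carpathian J. Math., **35** (2019), 349–363] for the inclusion $0\in A(x)+N_{\mathbf{zer}(B)}(x)$, where $A$ is maximally monotone and $B$ is cocoercive. We assume that $A+N_{\mathbf{zer}(B)}$ is maximally monotone, that the Boţ–Csetnek summability condition holds, and that the parameters satisfy a weakened form of the original conditions. The weighted averages of the iterates then converge weakly to a solution whenever one exists, and the iterates converge in norm if $A$ is strongly monotone. Both conclusions follow from one inequality, proved by a four-line estimate.

*2010 Mathematics Subject Classification.* 47H05, 65K05, 65K10, 90C25.

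*Key words and phrases.* Penalty scheme, monotone inclusion, ergodic convergence, Fitzpatrick function.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For convex functions $f$ and $g$, with $g$ smooth, consider the problem

$$\min_{x\in\arg\min g} f(x). \tag{1.1}$$

Projecting onto $\arg\min g$ can be expensive, so Attouch, Czarnecki and Peypouquet [3] replaced the projection by a penalized gradient step on $g$. The optimality condition for (1.1) is an instance of the following problem.

**Problem (MIP).** Let $A:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, and let $B:\mathcal H\to\mathcal H$ be $\omega$-cocoercive with $\mathcal C:=\mathbf{zer}(B)\ne\emptyset$. Find $x\in\mathcal H$ with

$$0\in A(x)+N_{\mathcal C}(x). \tag{1.2}$$

For step sizes $\lambda_n>0$, penalty parameters $\beta_n>0$ and relaxation parameters $\alpha_n\ge0$, the scheme of Artsawang and Ungchittrakool [1] is

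$$(\mathbf{NFBP})\qquad\begin{cases}x_1\in\mathcal H,\\ y_n=J_{\lambda_nA}\big(x_n-\lambda_n\beta_nB(x_n)\big),\\ x_{n+1}=y_n+\alpha_n(y_n-x_n).\end{cases} \tag{1.3}$$

Their main results, under the hypotheses recalled in Remark 3.1, are weak ergodic convergence [1, Theorem 4.2] and norm convergence for strongly monotone $A$ [1, Theorem 4.3]. The proof derives two long estimates and deduces the convergence of the three series

$$\sum\|x_n-y_n\|^2,\qquad \sum\lambda_n\beta_n\|B(x_n)\|^2,\qquad \sum\lambda_n\beta_n\langle B(x_n),x_n-u\rangle, \tag{1.4}$$

where $u$ is a solution. It then derives a further estimate for the strongly monotone case.

The closest earlier work is that of Boţ and Csetnek [5], who treat $\alpha_n=0$ and allow an additional cocoercive summand. With or without that summand, their argument has two stages. They first prove convergence assuming $\sum\lambda_n^2\beta_n^2\|B(x_n)\|^2<\infty$ [5, Lemma 6, Theorems 7 and 8]. They then verify this assumption by a second chain of estimates [5, Lemmas 12–14, Theorem 15]. The analyses of related schemes in [6, 9] also carry residual terms like those in (1.4).

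The purpose of this note is to show that one estimate is enough. We eliminate the displacement $x_n-y_n$ at the outset by completing a single square, and we absorb the resulting error by cocoercivity *before* passing to the Fitzpatrick function. None of the series (1.4) is then needed, and strong monotonicity requires no second estimate. The same computation removes the hypothesis $\liminf\lambda_n\beta_n>0$ of [1], doubles its upper bound on $\lambda_n\beta_n$ when $\alpha_n\to0$, and allows $\alpha_n$ to have a nonzero limit (see Assumption 3.1).

The individual tools are known, and the simplification lies in how they are combined. For $\alpha_n=0$ the square is completed in [5, Lemma 6]. Sharing the penalty term between cocoercivity and the summability condition goes back to [3, 5] and also appears in [6, 9]. Inequality (3.6) below comes from [5], and we write it in the form used in continuous time by Attouch, Cabot and Czarnecki [2]. The passage to weak convergence is the argument of Opial [7] and Passty [8], which we give in full.

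## 2. Notations and preliminaries

We write $\mathbf{Dom}$, $\mathbf{Ran}$, $\mathbf{gra}$ and $\mathbf{zer}$ for the domain, range, graph and zero set of an operator. We fix $\gamma\ge0$ such that

$$\langle v-v',x-x'\rangle\ge\gamma\|x-x'\|^2\quad\text{for all }(x,v),(x',v')\in\mathbf{gra}(A).$$

The value $\gamma=0$ is always allowed, and $A$ is *strongly monotone* if one can take $\gamma>0$. Cocoercivity of $B$ with parameter $\omega>0$ means that

$$\langle B(x)-B(x'),x-x'\rangle\ge\omega\|B(x)-B(x')\|^2\quad\text{for all }x,x'\in\mathcal H.$$

The set $\mathcal C$ is closed and convex, and the resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued and everywhere defined for $\lambda>0$; see [4].

The *support function* of $\mathcal C$ is $\sigma_{\mathcal C}(q)=\sup_{c\in\mathcal C}\langle q,c\rangle$. The *normal cone* is $N_{\mathcal C}(u)=\{q:\sigma_{\mathcal C}(q)=\langle q,u\rangle\}$ for $u\in\mathcal C$, and is empty otherwise. The *Fitzpatrick function* of $B$ is

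$$F_B(u,q)=\sup_{x\in\mathcal H}\big\{\langle x,q\rangle+\langle u,B(x)\rangle-\langle x,B(x)\rangle\big\}.$$

Put $M=A+N_{\mathcal C}$ and $\mathcal S=\mathbf{zer}(M)$. We use three textbook facts, all of which are also used in [1].

* **(F1)** If $\mathcal C\cap\operatorname{int}\mathbf{Dom}(A)\ne\emptyset$, then $M$ is maximally monotone [4, Corollary 24.4].
* **(F2)** If $M$ is maximally monotone and $\langle w,z-u\rangle\le0$ for all $(u,w)\in\mathbf{gra}(M)$, then $z\in\mathcal S$. This is the definition of maximality, applied to $(z,0)$.
* **(F3)** A maximally monotone operator that is strongly monotone has exactly one zero [4, Corollary 23.37].

The weighted averages of the iterates are

$$z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k,\qquad\text{where}\quad \tau_n=\sum_{k=1}^n\lambda_k. \tag{2.5}$$

When $\tau_n\to\infty$, averaging with these weights preserves the limit of any convergent real sequence.

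## 3. Technical lemma

For $q\in\mathcal H$, set

$$G_n(q)=\beta_n\Big[\sup_{c\in\mathcal C}F_B\Big(c,\frac q{\beta_n}\Big)-\sigma_{\mathcal C}\Big(\frac q{\beta_n}\Big)\Big].$$

**Assumption 3.1.**

(I) The operator $M=A+N_{\mathcal C}$ is maximally monotone.

(II) $\{\lambda_n\}\in\ell^2\setminus\ell^1$, $\ \alpha_n\to\alpha\in[0,1)$, and $\limsup_{n\to\infty}\lambda_n\beta_n<2(1-\alpha)\omega$.

(III) $\sum_{n=1}^\infty\lambda_nG_n(q)<\infty$ for every $q\in\mathbf{Ran}(N_{\mathcal C})$.

**Remark 3.1.** The hypotheses of [1, Assumption 3.1] imply these.

(i) There it is assumed that $\mathcal C\cap\operatorname{int}\mathbf{Dom}(A)\ne\emptyset$, which gives (I) by (F1).

(ii) The parameter conditions there are $\{\lambda_n\}\in\ell^2\setminus\ell^1$, $\alpha_n\to0$ and $0<\liminf\lambda_n\beta_n\le\limsup\lambda_n\beta_n<\omega$. They give (II) with $\alpha=0$.

(iii) Condition (III) is the summability hypothesis that [1] adopts from [5]. The arguments of $F_B$ are printed in reverse order in [1, Sections 3 and 4]. The order above is the one required by the computations (3.18) and (4.24) of [1], and the one printed in [1, Section 5] and in [5].

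The Fitzpatrick function enters only through the following consequence of its definition. For $q\in N_{\mathcal C}(u)$ and $x\in\mathcal H$,

$$\langle q-\beta_nB(x),x-u\rangle\le\beta_n\Big[F_B\Big(u,\frac q{\beta_n}\Big)-\Big\langle\frac q{\beta_n},u\Big\rangle\Big]\le G_n(q). \tag{3.6}$$

Taking $x=u$ shows that $G_n(q)\ge0$.

**Lemma 3.1.** *Let $\{x_n\}$ and $\{y_n\}$ be generated by (1.3), suppose that (II) and (III) hold, and put $t_n=2(1+\alpha_n)\lambda_n$. For every $(u,w)\in\mathbf{gra}(M)$ there is a summable sequence $\varepsilon_n\ge0$ such that, for all large $n$,*

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2+t_n\big(\langle w,x_n-u\rangle+\gamma\|y_n-u\|^2\big)\le\varepsilon_n. \tag{3.7}$$

*Proof.* Write $w=v+p$ with $v\in A(u)$ and $p\in N_{\mathcal C}(u)$. By (II), there is $\theta\in(0,1)$ such that, for all large $n$,

$$0<c_n:=\frac{\lambda_n}{2(1-\alpha_n)}\le\frac{\theta^2\omega}{\beta_n}.$$

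Fix such an $n$, and put $e=x_n-u$, $d=x_n-y_n$ and $b=\beta_nB(x_n)$. Since $B(u)=0$, cocoercivity gives $\omega\|b\|^2\le\beta_n\langle b,e\rangle$, so

$$c_n\|b\|^2\le\theta^2\langle b,e\rangle. \tag{3.8}$$

By (1.3), we have $x_{n+1}-u=e-(1+\alpha_n)d$ and $d/\lambda_n-b\in A(y_n)$. Hence

$$\frac{\|x_{n+1}-u\|^2-\|x_n-u\|^2}{t_n}=\frac{1+\alpha_n}{2\lambda_n}\|d\|^2-\frac{\langle d,e\rangle}{\lambda_n},\qquad \gamma\|y_n-u\|^2\le\Big\langle\frac d{\lambda_n}-b-v,\;e-d\Big\rangle.$$

Add these two relations and the identity $\langle w,x_n-u\rangle=\langle v+p,e\rangle$. With $L_n$ denoting the left side of (3.7), we get

$$\begin{aligned}
\frac{L_n}{t_n}&\le\langle p-b,e\rangle+\langle b+v,d\rangle-\frac{\|d\|^2}{4c_n}\\
&\le\langle p-b,e\rangle+c_n\|b+v\|^2&&\text{(complete the square in $d$)}\\
&\le\langle p-b,e\rangle+\frac{c_n}{\theta}\|b\|^2+\frac{c_n}{1-\theta}\|v\|^2&&\text{(convexity of $\|\cdot\|^2$)}\\
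&\le\langle p-(1-\theta)b,e\rangle+\frac{c_n}{1-\theta}\|v\|^2&&\text{(by (3.8))}.
\end{aligned}$$

By (3.6) with $q=p/(1-\theta)\in N_{\mathcal C}(u)$, the last inner product is at most $(1-\theta)G_n(q)$. Thus (3.7) holds with

$$\varepsilon_n=t_n\Big((1-\theta)G_n(q)+\frac{c_n}{1-\theta}\|v\|^2\Big).$$

Since $t_n$ and $c_n$ are $O(\lambda_n)$, this sequence is summable by (II) and (III). $\square$

## 4. Convergence results for the monotone inclusion problem

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and that $\mathcal S\ne\emptyset$. Let $\{x_n\}$ be generated by (1.3). Then $\lim\|x_n-u\|$ exists for every $u\in\mathcal S$, and the averages $\{z_n\}$ in (2.5) converge weakly to a point of $\mathcal S$.*

*Proof.* For $u\in\mathcal S$, take $w=0$ in (3.7). The nonnegative sequence $\|x_n-u\|^2+\sum_{k\ge n}\varepsilon_k$ is eventually nonincreasing, so $\|x_n-u\|$ converges. In particular, $\{x_n\}$ and $\{z_n\}$ are bounded.

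Now take any $(u,w)\in\mathbf{gra}(M)$. Telescoping (3.7) shows that the sums

$$\sum_{k=1}^n(1+\alpha_k)\lambda_k\langle w,x_k-u\rangle=(1+\alpha)\tau_n\langle w,z_n-u\rangle+o(\tau_n) \tag{4.9}$$

are bounded above. The equality holds because $(\alpha_k-\alpha)\langle w,x_k-u\rangle\to0$ and $\tau_n\to\infty$. Dividing by $\tau_n$ gives $\limsup\langle w,z_n-u\rangle\le0$. By (F2), every weak sequential cluster point of $\{z_n\}$ lies in $\mathcal S$.

If $z$ and $z'$ are two such points, then

$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges, and hence so does $\langle z_n,z-z'\rangle$. Therefore $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{z_n\}$ thus converges weakly to a point of $\mathcal S$. $\square$

**Theorem 4.2.** *Suppose that Assumption 3.1 holds and that $A$ is strongly monotone. Then (1.2) has exactly one solution, and every sequence $\{x_n\}$ generated by (1.3) converges to it in norm.*

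*Proof.* The operator $M$ is strongly monotone, so $\mathcal S=\{u\}$ by (F3). By Theorem 4.1, $r=\lim\|x_n-u\|$ exists. Telescoping (3.7) with $w=0$ and $\gamma>0$ gives $\sum\lambda_n\|y_n-u\|^2<\infty$. Since $\sum\lambda_n=\infty$, a subsequence of $\{y_n\}$ converges to $u$ in norm. Passing to the limit along this subsequence in

$$\|x_{n+1}-u\|\le(1+\alpha_n)\|y_n-u\|+\alpha_n\|x_n-u\|$$

yields $r\le\alpha r$. Hence $r=0$. $\square$

**Remark 4.1.** By Remark 3.1, these results contain [1, Theorems 4.2 and 4.3]. Two details of the comparison should be noted.

(i) The hypothesis $\mathcal S\ne\emptyset$ is tacit in [1, Theorem 4.2], whose proof applies Opial's lemma to $\mathcal S$. It is necessary for the conclusion. It also does not follow from the other hypotheses, as $\mathcal H=\mathbb R$, $A\equiv1$, $B\equiv0$ shows.

(ii) The last step of [1, Lemma 3.3] replaces $1+\alpha_n$ by an upper bound in front of $\langle w,u-x_n\rangle$, although this term can be negative. We avoid that step by keeping the exact factor until the averaging in (4.9).

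## 5. Application to constrained convex minimization

Let $f$ be proper, convex and lower semicontinuous. Let $g:\mathcal H\to\mathbb R$ be convex with $L_g$-Lipschitz gradient, where $L_g>0$, and suppose that $\min g=0$. With $A=\partial f$ and $B=\nabla g$, we have $\mathcal C=\arg\min g$, and (1.3) reads

$$y_n=\mathbf{prox}_{\lambda_nf}\big(x_n-\lambda_n\beta_n\nabla g(x_n)\big),\qquad x_{n+1}=y_n+\alpha_n(y_n-x_n). \tag{5.10}$$

We write $g^*$ for the Fenchel conjugate of $g$. The next statement contains [1, Corollaries 5.1 and 5.2].

**Corollary 5.1.** *Suppose that (1.1) has a solution, that $\mathcal C\cap\operatorname{int}\mathbf{Dom}(f)\ne\emptyset$, that (II) holds with $\omega=1/L_g$, and that*

$$\sum_{n=1}^\infty\lambda_n\beta_n\Big[g^*\Big(\frac q{\beta_n}\Big)-\sigma_{\mathcal C}\Big(\frac q{\beta_n}\Big)\Big]<\infty\quad\text{for every }q\in\mathbf{Ran}(N_{\mathcal C}).$$

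*Then the averages (2.5) of the iterates (5.10) converge weakly to a solution of (1.1). If $f$ is strongly convex, the iterates converge in norm to the unique solution.*

*Proof.* By the Baillon–Haddad theorem [4, Corollary 18.16], $\nabla g$ is $1/L_g$-cocoercive. By the interior-point condition and the subdifferential sum rule [4], $M=\partial(f+\delta_{\mathcal C})$, where $\delta_{\mathcal C}$ is the indicator function of $\mathcal C$. Thus (I) holds, and $\mathcal S$ is the solution set of (1.1).

For $c\in\mathcal C$, convexity gives $\langle c-x,\nabla g(x)\rangle\le-g(x)$. Hence $F_{\nabla g}(c,\cdot)\le g^*$, and (III) holds. Finally, $\partial f$ is strongly monotone when $f$ is strongly convex. Theorems 4.1 and 4.2 now apply. $\square$

## 6. Conclusions

Under Assumption 3.1, inequality (3.7) accounts for both convergence theorems for (**NFBP**). When a solution exists, the case $w=0$ controls the distances to solutions, and general $w$ identifies the weak limit of the averages. When $\gamma>0$, the same inequality gives norm convergence. Neither the residual series (1.4) nor a separate estimate for strongly monotone operators is required.
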